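# Sliding the Winner: A Short Proof of Logarithmic Regret for Greedy Linear Contextual Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kim and Oh (2024) proved that the greedy algorithm for linear contextual bandits has poly-logarithmic regret under their Local Anti-Concentration (LAC) condition. We give a short, self-contained proof for both unbounded and bounded contexts. It rests on two elementary facts: a density on a half-line is at most its total variation, and the residual sum of squares has an exact one-step update. The proof needs no matrix concentration, self-normalized martingale bound or growth of the minimum eigenvalue. It recovers the $\tilde O(d^{2.5})$ bound, sharpens the dependence on the horizon to $O(\log T)$, and requires only finite noise variance.

## 1 Introduction

A greedy learner in a linear contextual bandit fits least squares to its past data and pulls the arm that looks best. This can fail in the worst case, but random contexts may supply the missing exploration. Kim and Oh [1] showed that they do whenever the gradient of the log-density grows at most polynomially and the tails are light.

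Their proof is long. It truncates the contexts to specially shaped sets and tracks densities across families of hyperplane sections, with a case analysis over angles when the support is a ball. It then uses a matrix Chernoff inequality, a self-normalized martingale bound and several peeling arguments. This raises a question.

<p align="center"><i>How much of this machinery does the theorem need?</i></p>

We show that it can be replaced by two short arguments. First, we freeze all the contexts except one coordinate of the winning arm. That coordinate can slide along a half-line without changing the winner, so a one-dimensional inequality bounds its density. Second, we charge the regret of each round to that round's prediction error, and sum these errors by an identity.

| | Kim and Oh [1] | This work |
|---|---|---|
| One-round analysis | truncation sets, section densities | density bound on a line |
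| Summing over rounds | matrix Chernoff, self-normalization, peeling | least-squares identity |
| Noise | sub-Gaussian | finite variance |
| Dependence on $T$ | $\operatorname{poly}\log T$ | $\log T$ |
| Dependence on $d$ (unbounded contexts) | $\tilde O(d^{2.5})$ | $\tilde O(d^{2.5})$ |

### 1.1 Contributions

- We reprove Theorem 1 of [1], including the three explicit bounds for bounded contexts that it defers to its Appendix H. No result of [1] or of the bandit literature is invoked.
- For unbounded contexts, a single inequality, (4) below, gives both diversity and the margin bound.
- We bound the cumulative regret without bounding the estimation error at any fixed time (Proposition 3).

### 1.2 Related Work

The closest work is [1], and we know of no other proof of its theorem. Earlier guarantees for greedy algorithms assume Gaussian perturbations [2], covariate diversity with a margin condition [3], or suitable mixture components [4]. Turning a margin condition into a quadratic regret bound is standard [5].

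We keep three ideas from [1]: conditioning on the winner and its rivals' contexts, noting that one of the directions $\pm v$ preserves the winner, and using a homothety for the ball. Similar conditioning appears in [2] and in proofs of the isolation lemma [6, 7].

The least-squares update is the classical recursive-residual identity [8]; see also [9]. Its pairing with a log-determinant is familiar from [10, 11]. Foster and Rakhlin [12] bound bandit regret by online prediction error for an algorithm that explores explicitly. Using a small-ball probability in place of concentration follows the spirit of [13].

## 2 Preliminaries

### 2.1 Notations

We write $\|\cdot\|$ for the Euclidean norm and $\mathbb B_R$ for the centered ball of radius $R$ in $\mathbb R^d$. For a random variable, $\|\xi\|_{L^r}=(\mathbb E|\xi|^r)^{1/r}$ and $\|\xi\|_{\psi_1}=\sup_{r\ge1}\|\xi\|_{L^r}/r$. The letter $v$ always denotes a unit vector.

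### 2.2 Linear Contextual Bandits with Stochastic Contexts

In round $t$ the learner sees $\mathbf X(t)=(X_1(t),\dots,X_K(t))\in(\mathbb R^d)^K$, where $K\ge2$. It selects one of these vectors, $Z_t$, and observes $Y_t=\theta^\star\cdot Z_t+\eta_t$. Its regret is
$$\operatorname{Reg}(T)=\sum_{t=1}^T\mathbb E\Big[\max_i\theta^\star\cdot X_i(t)-\theta^\star\cdot Z_t\Big].$$
Put $\kappa=\|\theta^\star\|\le1$. We assume $\kappa>0$, since otherwise the regret is zero.

Let $\mathcal H_t$ be the history through round $t$. Given $\mathcal H_{t-1}$ and $\mathbf X(t)$, the noise $\eta_t$ has mean zero and variance at most $\sigma^2$. This includes $\sigma$-sub-Gaussian noise. Conditioning on the current contexts is the usual convention, and is implicit in the use of the self-normalized bound in [1].

### 2.3 LinGreedy

Let $\Sigma_t=\sum_{s\le t}Z_sZ_s^\top$. Set $\hat\theta_t=\Sigma_t^{-1}\sum_{s\le t}Y_sZ_s$ if $\Sigma_t$ is invertible, and otherwise let $\hat\theta_t$ be a fixed vector $\theta_0$. In round $t$, LinGreedy pulls an arm maximizing $\hat\theta_{t-1}\cdot X_i(t)$. Ties go to the smallest index.

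## 3 Local Anti-Concentration Class

**Definition 1 (LAC [1]).** Let $\mathcal L$ be a non-decreasing polynomial on $[0,\infty)$. A density $f$ satisfies LAC with $\mathcal L$ if, on its support, $\log f$ is locally Lipschitz and
$$\|\nabla\log f(\mathbf x)\|_\infty\le\mathcal L(\|\mathbf x\|_\infty)\quad\text{almost everywhere.}$$

The almost-everywhere form covers differentiable densities as well as the Laplace density. Fix $A_1,A_2\ge0$ and an integer $\alpha\ge1$ with $\mathcal L(x)\le A_1+A_2x^\alpha$. We use LAC only through its consequence for the gradient $\nabla_i$ in the context of arm $i$:
$$|v\cdot\nabla_i\log f(\mathbf x)|\le\sqrt d\,\mathcal L(\|\mathbf x\|_\infty).\tag{1}$$

## 4 Statistical Challenges in a Single Round

Consider one context tuple $\mathbf X$ and a fixed $\theta\in\mathbb R^d$. Let $Z_\theta$ be the context selected greedily under $\theta$, and let $\rho(\theta)=\theta^\star\cdot(Z_{\theta^\star}-Z_\theta)$ be its regret.

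**Definition 2 (Scale).** The tuple $\mathbf X$ has *scale* $(m,N)$ if, for all $\theta$, $v$ and $s>0$,
$$\mathbb E\max_i(v\cdot X_i)^2\le m^2,\qquad\mathbb P(|v\cdot Z_\theta|\le s)\le2Ns.$$

**Challenge 1 (Diversity).** Find $\varepsilon,p>0$ such that $\mathbb P(|v\cdot Z_\theta|\ge\varepsilon)\ge p$ for all $\theta$ and $v$.

**Challenge 2 (Quadratic regret).** Find $B$ such that $\mathbb E\rho(\theta)\le B\min(\|\theta-\theta^\star\|^2,\kappa^2)$ for all $\theta$.

Scale $(m,N)$ already answers Challenge 1 with $\varepsilon=1/(4N)$ and $p=1/2$.

## 5 Regret Analysis

**Assumption 1 (Independence).** Each $\mathbf X(t)$ is independent of $\mathcal H_{t-1}$.

**Assumption 2 (Boundedness).** One of the following holds in all rounds.

- *Unbounded contexts:* the support is $(\mathbb R^d)^K$, and $\|v\cdot X_i(t)\|_{\psi_1}\le x_{\max}$ for all $i$ and $v$.
- *Bounded contexts:* the support is $\mathbb B_R^K$.

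**Discussion of the assumptions.** These are the two settings analyzed in [1]. Arms may be dependent within a round, and the distribution may change between rounds. One of the bounds in [1] also uses the following parameters.

**Condition 1 (Concentration parameters).** For some $c_\star\in(0,1)$ and $p_\star\in(0,1]$, we have $\mathbb P(\max_iv\cdot X_i\le c_\star R)\ge p_\star$ for all $v$.

### 5.1 Regret Bound of LinGreedy

Define
$$m_0=ex_{\max}(3+\log K),\qquad N_0=\sqrt d\,\Big(A_1+A_2\big(ex_{\max}(3\alpha+\log(dK))\big)^\alpha\Big),\qquad\Lambda=\sqrt d\,\Big(\mathcal L(R)+\frac1R\Big),$$
$$\Phi(m,N)=64m^2N\Big(\frac{16\sigma^2N^2}{\kappa}+\kappa\Big)d\log(81Tm^2N^2),$$
$$\Psi(c)=\Big(\frac{400\sigma^2\Lambda^2}{\kappa(1-c)}+\kappa\Big)d\log(324TK^2R^2\Lambda^2).$$

As in [1], $\tilde O$ hides logarithms and treats $\sigma,\kappa,x_{\max},A_1,A_2,\alpha$ as constants. Inside $\tilde O$ we take $R\ge1$ and $\mathcal L(R)\ge1$, as the proofs there do.

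**Theorem 1 (Regret bound of LinGreedy).** Suppose Assumption 1 holds and every $\mathbf X(t)$ satisfies LAC with $\mathcal L$. Under Assumption 2, $\operatorname{Reg}(T)=O(\log T)$. More precisely:

1. *Unbounded contexts.* We have $\operatorname{Reg}(T)\le\Phi(m_0,N_0)=\tilde O(d^{2.5})$.

2. *Bounded contexts.* We have $\operatorname{Reg}(T)\le\Phi(R,2K\Lambda)$. If Condition 1 holds in every round, then also
$$\operatorname{Reg}(T)\le\frac{128KR^2\Lambda}{p_\star}\Psi(c_\star)=\tilde O\Big(\frac{Kd^{2.5}R^2\mathcal L(R)^3}{p_\star(1-c_\star)}\Big).$$

Now suppose instead that the contexts of part 1 are truncated to a set $S$, that is, conditioned to lie in $S$. The probabilities below are taken before truncation, and the bounds on them are to hold in every round.

3. *Truncation to a likely set.* If $\mathbb P(\mathbf X(t)\in S)\ge q>0$, then $\operatorname{Reg}(T)\le\Phi(m_0/\sqrt q,N_0/q)$. This is $\tilde O(d^{2.5})$ when $S=\mathbb B_R^K$ and $R\ge2e\sqrt d\,x_{\max}(1+\log(dK))$.

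4. *Truncation to any ball.* If $S=\mathbb B_R^K$ and $\mathbb P(\mathbf X(t)\in\mathbb B_{R'}^K)\ge p_0>0$ for some $R'<R$, then
$$\operatorname{Reg}(T)\le\frac{64m_0^2N_0}{p_0}\Psi(R'/R).$$
This is $\tilde O(d^{2.5}\mathcal L(R)^2/p_0)$ when $R-R'\asymp R'$.

**Discussion of Theorem 1.** Part 1 gives the unbounded case of [1, Theorem 1]. Parts 2–4 give the three corollaries of [1, Appendix H], and part 2 improves their factor $(1-c_\star)^{-2}$ to $(1-c_\star)^{-1}$. The factor $1/\kappa$ is also present in [1], through the margin constant in their Theorem 3.

### 5.2 Proof of Theorem 1

We combine three propositions, proved in Appendices B–D.

**Proposition 1 (Unbounded contexts).** Unbounded LAC contexts have scale $(m,N)=(m_0,N_0)$, and meet Challenge 2 with $B=32m^2N/\kappa$.

**Proposition 2 (Bounded contexts).** Bounded LAC contexts have scale $(m,N)=(R,2K\Lambda)$, and meet Challenge 2 with $B=32m^2N/\kappa$. Under Condition 1, they meet Challenge 1 with $\varepsilon=\sqrt{1-c_\star}/(20\Lambda)$ and $p=p_\star/2$.

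**Proposition 3 (Summing over rounds).** Under Assumption 1, suppose every $\mathbf X(t)$ has scale $(m,N)$ and meets the two challenges with $(\varepsilon,p_t)$ and $B_t$, where $B_t/p_t\le\Gamma$. Then
$$\operatorname{Reg}(T)\le\Gamma\Big(\frac{\sigma^2}{\varepsilon^2}+\kappa^2\Big)d\log(81Tm^2N^2).$$

*Parts 1 and 2.* With $B=32m^2N/\kappa$ and $(\varepsilon,p)=(1/(4N),1/2)$, Proposition 3 gives $\Phi(m,N)$. For the second bound in part 2, use the pair $(\varepsilon,p)$ from Proposition 2.

*Part 3.* Truncation multiplies the expectation of any nonnegative function by at most $1/q$. So the truncated contexts have scale $(m,N)=(m_0/\sqrt q,N_0/q)$, and meet Challenge 2 with $32m_0^2N_0/(q\kappa)\le32m^2N/\kappa$. For the stated radius we may take $q=1/2$ by Markov's inequality, because (2) below gives
$$\mathbb E\max_i\|X_i\|\le\sqrt d\,\mathbb E\|\mathbf X\|_\infty\le e\sqrt d\,x_{\max}(1+\log(dK)).$$

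*Part 4.* Let $q_t$ be the probability of $\mathbb B_R^K$ before truncation. The truncated contexts are bounded LAC contexts, and satisfy Condition 1 with $c_\star=R'/R$ and $p_\star=p_0/q_t$. Take the scale, $\varepsilon$ and $p_t=p_0/(2q_t)$ from Proposition 2. As in part 3, take $B_t=32m_0^2N_0/(q_t\kappa)$. Then $B_t/p_t=64m_0^2N_0/(p_0\kappa)$, and Proposition 3 applies. ∎

# Appendix

## A Technical Lemmas

**Lemma 1 (Density on a line).** Let $\xi$ have a positive, locally Lipschitz density $g$ on an interval of length $\ell\in(0,\infty]$. Then
$$\sup g\le1/\ell+\mathbb E|(\log g)'(\xi)|.$$

*Proof.* We have $\inf g\le1/\ell$ and $\sup g-\inf g\le\int|g'|=\mathbb E|(\log g)'(\xi)|$. ∎

We record two routine facts. If $\xi_1,\dots,\xi_n$ have $\psi_1$-norm at most $x$ and $k\ge1$, then taking $r=k+\log n$ gives
$$\big\|\max_j|\xi_j|\big\|_{L^k}\le\Big(\sum_j\mathbb E|\xi_j|^r\Big)^{1/r}\le n^{1/r}rx\le e(k+\log n)x.\tag{2}$$
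If $U\ge0$ and $\mathbb P(U<s)\le s$ for all $s\in(0,1)$, then $U$ stochastically dominates a uniform variable on $[0,1]$. Hence
$$\mathbb EU\ge\tfrac12,\qquad\mathbb E\log U\ge-1,\qquad\mathbb EU^{-1/2}\le2.\tag{3}$$
Taking $U=2N|v\cdot Z_\theta|$ shows that every scale satisfies $mN\ge1/4$.

Let $\Delta$ be the gap between the two largest values of $\theta^\star\cdot X_i$.

**Lemma 2 (From the gap to regret).** Let $\mathbf X$ have scale $(m,N)$. Suppose that for every $w\perp\theta^\star$, the variable $W=4\max_i|w\cdot X_i|$ satisfies
$$\mathbb E[W\mathbf 1\{\Delta\le W\}]\le16m^2N\|w\|^2/\kappa.$$
Then Challenge 2 is met with $B=32m^2N/\kappa$.

*Proof.* If $\|\theta-\theta^\star\|>\kappa/2$, it suffices to note that $\mathbb E\rho(\theta)\le2m\kappa\le8m^2N\kappa=B\kappa^2/4$.

Otherwise write $\theta=\beta\theta^\star+w$ with $w\perp\theta^\star$, so that $\beta\ge1/2$ and $\|w\|\le\|\theta-\theta^\star\|$. Since $\theta\cdot(Z_\theta-Z_{\theta^\star})\ge0$,
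$$\beta\rho(\theta)\le w\cdot(Z_\theta-Z_{\theta^\star})\le W/2.$$
Thus $\rho(\theta)\le W$. A nonzero regret is at least $\Delta$, so $\rho(\theta)\le W\mathbf 1\{\Delta\le W\}$. Now take expectations. ∎

## B Proof for Unbounded Contexts (Proposition 1)

Put $G=\sqrt d\,\mathcal L(\|\mathbf X\|_\infty)$. By (2), $\|\max_i|v\cdot X_i|\|_{L^3}\le m_0$ and $\|G\|_{L^3}\le N_0$.

**Sliding the winner.** Fix $\theta$ and $v$, and let $a$ be the arm selected under $\theta$. Write $X_a=\xi v+X_a^\perp$ with $X_a^\perp\perp v$. Let $\mathcal G$ be generated by $a$, $X_a^\perp$ and $(X_j)_{j\ne a}$.

Apply Fubini's theorem on each event $\{a=i\}$. Given $\mathcal G$, the density of $\xi$ is proportional to the joint density $f$ along a line, restricted to the values of $\xi$ at which arm $a$ wins. The score of that arm is affine in $\xi$, and the other scores are fixed. So these values form a half-line or the whole line.

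By Lemma 1 with $\ell=\infty$ and by (1), the conditional density is at most $\mathbb E[G\mid\mathcal G]$. Therefore, for all $\mathcal G$-measurable $b$ and $s\ge0$,
$$\mathbb P(b\le v\cdot Z_\theta\le b+s\mid\mathcal G)\le s\,\mathbb E[G\mid\mathcal G].\tag{4}$$

**Scale.** Apply (4) to the interval $[-s,s]$ and average. This gives $\mathbb P(|v\cdot Z_\theta|\le s)\le2N_0s$.

**Gap.** Take $\theta=\theta^\star$, $v=\theta^\star/\kappa$ and $b=\max_{j\ne a}v\cdot X_j$, so that $\Delta=\kappa(v\cdot Z_\theta-b)\ge0$. The variable $W$ of Lemma 2 is $\mathcal G$-measurable because $w\perp v$. By (4) with $s=W/\kappa$ and Hölder's inequality,
$$\mathbb E[W\mathbf 1\{\Delta\le W\}]\le\frac{\mathbb E[W^2G]}{\kappa}\le\frac{\|W\|_{L^3}^2\|G\|_{L^3}}{\kappa}\le\frac{16m_0^2N_0\|w\|^2}{\kappa}.$$
Lemma 2 completes the proof. ∎

## C Proof for Bounded Contexts (Proposition 2)

Put $M=\sqrt d\,\mathcal L(R)$, so that $\Lambda=M+\sqrt d/R$. By (1), $\log f$ is $M$-Lipschitz in the context of each arm. Lines now end at the sphere, so we must control the term $1/\ell$ in Lemma 1.

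Fix $v$. For $z\in\mathbb B_R$, let $z^\perp$ be its component orthogonal to $v$. The chord through $z$ in direction $v$ has half-length $h(z)=\sqrt{R^2-\|z^\perp\|^2}$.

**Lemma 3 (Chords are long on average).** Let $C\subseteq\mathbb B_R$ be convex and contain a point $o$ with $\|o\|\le cR$, where $0\le c<1$. Let $Z$ have a density on $C$ whose logarithm is $M$-Lipschitz. Then $\mathbb E[1/h(Z)]\le2\Lambda/\sqrt{1-c}$.

*Proof.* For $\delta\in(0,1)$, the map $z\mapsto(1-\delta)z+\delta o$ sends $C$ into itself. It has Jacobian $(1-\delta)^d$ and moves points by at most $2R\delta$. Its image therefore has probability at least
$$(1-\delta)^de^{-2MR\delta}\ge1-\delta(d+2MR)\ge1-\delta R^2\Lambda^2.$$
On this image, $h(z)^2\ge R(R-\|z\|)\ge\delta(1-c)R^2$. Since $R\Lambda\ge1$, we may take $\delta=s/(R\Lambda)^2$ for any $s\in(0,1)$. Hence $U=\Lambda^2h(Z)^2/(1-c)$ satisfies $\mathbb P(U<s)\le s$, and (3) applies. ∎

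**Scale and gap.** Fix an arm $i$ and condition on the other contexts. Given also $X_i^\perp$, Lemma 1 bounds the density of $v\cdot X_i$ by $M+1/(2h(X_i))$. Average over $X_i^\perp$, using Lemma 3 with $C=\mathbb B_R$ and $c=0$. Given the other contexts, $v\cdot X_i$ thus has density at most $M+\Lambda\le2\Lambda$.

Put $N=2K\Lambda$. A union bound over the arms gives $\mathbb P(|v\cdot Z_\theta|\le s)\le2Ns$, so the scale is $(R,N)$. Likewise, with $v=\theta^\star/\kappa$,
$$\mathbb P(\Delta\le s)\le\sum_i\mathbb P\Big(0\le v\cdot X_i-\max_{j\ne i}v\cdot X_j\le s/\kappa\Big)\le Ns/\kappa.$$
Since $W\le4R\|w\|$, the hypothesis of Lemma 2 holds with $m=R$.

**Diversity under Condition 1.** Rescale $\theta$ to be a unit vector or zero, and choose the sign of $v$ so that $\theta\cdot v\ge0$. Condition on the winner $a$ and on the other contexts, and put $b=\max_{j\ne a}\theta\cdot X_j$. The event $b\le c_\star R$ has probability at least $p_\star$, and we work on this event.

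The context $X_a$ then has density proportional to $f$ on the cap $C=\{z\in\mathbb B_R:\theta\cdot z\ge b\}$, which contains $o=c_\star R\theta$. Given also $X_a^\perp$, the variable $v\cdot X_a$ ranges over an interval whose right endpoint is $h=h(X_a)$, because sliding along $v$ preserves the winner.

The conditional probability that $|v\cdot X_a|\le\varepsilon$ is at most $2\varepsilon(M+2/h)$. Indeed, this is trivial if $\varepsilon\ge h/2$ or if the interval misses $[-\varepsilon,\varepsilon]$. Otherwise the interval has length at least $h/2$, and Lemma 1 applies.

By Lemma 3, the average of this bound over $X_a^\perp$ is at most
$$2\varepsilon\Big(M+\frac{4\Lambda}{\sqrt{1-c_\star}}\Big)\le\frac{10\varepsilon\Lambda}{\sqrt{1-c_\star}}=\frac12.$$
Hence $\mathbb P(|v\cdot Z_\theta|\ge\varepsilon)\ge p_\star/2$. ∎

## D From the Two Challenges to the Regret Bound (Proposition 3)

Every round costs at most $B_t\kappa^2\le\Gamma\kappa^2$. Since $mN\ge1/4$, the logarithm in the claim exceeds $1$, which settles the case $T\le d$. Assume $T>d$.

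**Step 1: Determinants.** For $t\le d$, choose an $\mathcal H_{t-1}$-measurable unit vector $v_t$ orthogonal to $Z_1,\dots,Z_{t-1}$. Gram–Schmidt gives $\det\Sigma_d\ge\prod_{t\le d}(v_t\cdot Z_t)^2$. By (3) with $U=2N|v_t\cdot Z_t|$,
$$\mathbb E\log\det\Sigma_d\ge-2d\log(2eN).$$
In particular, $\Sigma_t$ is almost surely invertible for $t\ge d$. The AM–GM and Jensen inequalities give
$$\mathbb E\log\det\Sigma_T\le d\log(\mathbb E\operatorname{tr}\Sigma_T/d)\le d\log(Tm^2).$$
For $d<t\le T$, define
$$\gamma_t=\frac1{1+Z_t^\top\Sigma_{t-1}^{-1}Z_t}=\frac{\det\Sigma_{t-1}}{\det\Sigma_t}\in(0,1],\qquad D=d+\sum_{t>d}\mathbb E(1-\gamma_t).$$
Using $1-\gamma_t\le-\log\gamma_t$ and telescoping,
$$D\le d+d\log(Tm^2)+2d\log(2eN)\le d\log(81Tm^2N^2).\tag{5}$$

**Step 2: Prediction errors.** Put $u_t=\hat\theta_{t-1}-\theta^\star$ and $e_t=u_t\cdot Z_t$. Let $Q_t=\min_\theta\sum_{s\le t}(Y_s-\theta\cdot Z_s)^2$. For $t>d$, substituting $\theta=\hat\theta_{t-1}+z$ gives
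$$Q_t=Q_{t-1}+\min_z\big\{z^\top\Sigma_{t-1}z+(\eta_t-e_t-z\cdot Z_t)^2\big\}=Q_{t-1}+\gamma_t(\eta_t-e_t)^2.$$
Since $\theta^\star$ is a candidate in the minimum defining $Q_T$,
$$\sum_{t>d}\gamma_t(\eta_t-e_t)^2\le Q_T\le\sum_{t\le T}\eta_t^2.$$
Both $\gamma_t$ and $e_t$ are determined by $\mathcal H_{t-1}$ and $\mathbf X(t)$, so each cross term has conditional mean zero. Taking expectations,
$$\sum_{t>d}\mathbb E[\gamma_te_t^2]\le\sum_{t\le d}\mathbb E\eta_t^2+\sum_{t>d}\mathbb E[(1-\gamma_t)\eta_t^2]\le\sigma^2D.\tag{6}$$

**Step 3: Regret.** Fix $t>d$ and condition on $\mathcal H_{t-1}$. By Challenge 1, $|e_t|\ge\varepsilon\|u_t\|$ with probability at least $p_t$. By Challenge 2, the expected regret of round $t$ is therefore at most
$$B_t\,\mathbb E\min(\|u_t\|^2,\kappa^2)\le\Gamma\,\mathbb E\min\Big(\frac{e_t^2}{\varepsilon^2},\kappa^2\Big)\le\Gamma\,\mathbb E\Big[\gamma_t\frac{e_t^2}{\varepsilon^2}+(1-\gamma_t)\kappa^2\Big].$$
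Sum over $t>d$, add $d\,\Gamma\kappa^2$ for the first $d$ rounds, and apply (6). This gives $\operatorname{Reg}(T)\le\Gamma(\sigma^2/\varepsilon^2+\kappa^2)D$, and (5) finishes the proof. ∎

## E Discussion and Limitations

**Other supports.** Part 3 of Theorem 1 allows any truncation set. It therefore gives $O(\log T)$ regret for independent exponential coordinates, which are Laplace coordinates restricted to an orthant.

The same holds for any fixed LAC density $f$ on a convex body $S$, such as a cube. There $\log f$ is $L$-Lipschitz in the $\ell_1$ norm for some $L>0$. The function $\mathbf x\mapsto\sup_{\mathbf y\in S}f(\mathbf y)e^{-L\|\mathbf x-\mathbf y\|_1}$ extends $f$, and after normalization it is a full-support LAC density with exponential tails. In both examples the constant depends on $q$, which can be exponentially small in $dK$.

**Estimation at a fixed time.** Our argument controls a sum of expected errors. It does not give the high-probability $\sqrt t$-consistency of $\hat\theta_t$, which [1] states separately from its main theorem.
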